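# WHEN DO CONSTANT STEPSIZES WORK FOR PROJECTED SUBGRADIENT METHODS IN HILBERT SPACES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi$ be a continuous convex function on a real Hilbert space. Call a constant stepsize *universal* if the projected subgradient method, with exact subgradients, converges weakly to a solution on every closed convex set on which $\varphi$ attains its minimum. For the plain method, the clipped method and Shor's normalized method, we prove that a universal stepsize exists if and only if, for some stepsize, the method has no two-cycle on any line segment. If $\tau^*$ is the threshold at which such cycles appear, then no stepsize above $\tau^*$ is universal, and every stepsize below $\tau^*/2$ ($\tau^*/8$ for the clipped method) is universal. For the plain and clipped methods the condition is equivalent to an angular form of the Baillon–Haddad inequality, which does not imply differentiability. For Shor's method it means that the sublevel sets are unions of balls of a fixed radius, and the factor $2$ is best possible in infinite dimensions.

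**Key Words and Phrases:** Projection, subgradient, constant stepsize, two-cycle, cocoercivity, gradient clipping, weak convergence.

**2020 Mathematics Subject Classification:** 90C25, 47J25, 47H05, 52A41.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $\varphi:H\to\mathbb R$ is continuous and convex. For a nonempty closed convex set $C\subset H$ we study the problem

$$\min_{x\in C}\varphi(x),\tag{1.1}$$

whose solution set $S$ is assumed nonempty and whose optimal value is $\varphi^*$. Starting from $x_0\in C$, the projected subgradient method computes

$$x_{n+1}=P_C\Big(x_n-\frac{\alpha_n}{\eta(\|u_n\|)}u_n\Big),\qquad u_n\in\partial\varphi(x_n).\tag{1.2}$$

If $u_n=0$, the method stops at the solution $x_n$, and we continue the sequence as a constant. Three choices of the normalization $\eta$ are classical:

- $\eta\equiv1$, the *plain* method;
- $\eta(t)=\max\{1,t\}$, the *clipped* method of Alber, Iusem and Solodov [1];
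- $\eta(t)=t$, the *normalized* method of Shor [17].

We call $\eta:[0,\infty)\to(0,\infty)$ *regular* if both $\eta(t)$ and $t/\eta(t)$ are nondecreasing. The first two choices are regular, and so is $L_0+L_1t$ with $L_0>0$, $L_1\ge0$.

For smooth objectives the stepsize need not vary.

**Theorem 1.1.** [12, 19] *If $\nabla\varphi$ is $L$-Lipschitz on $H$, $\eta\equiv1$ and $\alpha_n\equiv\alpha\in(0,2/L)$, then for every $C$ the sequence (1.2) converges weakly to a point of $S$.*

Fu and Xu [9] contrast this theorem with the following example. Following Shor, they conclude that nondifferentiable objectives call for diminishing stepsizes.

**Example 1.** [9, Example 2] For $\varphi(x)=|x|$ on $\mathbb R$, $x_0=1$ and $\alpha\in(\frac12,1)$, the plain method alternates forever between $1-\alpha$ and $1-2\alpha$.

Differentiability is not the true dividing line, however. For instance, every constant stepsize works for $\max\{x,0\}$. We therefore ask for which functions constant stepsizes work on all constraint sets, and whether Example 1 is essentially the only obstruction.

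The results known to us give sufficient conditions. Clipped gradient methods have been analyzed under $(L_0,L_1)$-smoothness [20], in the convex case in [10, 18] and with projections in [16, Proposition E.2]. Other extensions of smoothness appear in [13, 14], and convergence of the iterates under generalized smoothness is studied in [4]. These results concern differentiable functions. For nonsmooth functions, work on constant stepsizes concerns stability, or confinement near $S$ [8, 11, 17]. The closest converse we know is one-dimensional: by Coppel's theorem [7], all orbits of a continuous self-map of a compact interval converge if the map has no two-cycle.

Call $\alpha>0$ *universal* if (1.2) with $\alpha_n\equiv\alpha$ converges weakly to a point of $S$ for every $C$ with $S\neq\emptyset$, every $x_0\in C$ and every choice of subgradients. A *$\tau$-cycle* is a pair $x\ne y$ with nonzero $u\in\partial\varphi(x)$, $v\in\partial\varphi(y)$ such that

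$$\tau\langle u,x-y\rangle\ge\eta(\|u\|)\|x-y\|^2,\qquad \tau\langle v,y-x\rangle\ge\eta(\|v\|)\|x-y\|^2.\tag{1.3}$$

This says precisely that, on the segment $C=[x,y]$ and with stepsize $\tau$, the method jumps from $x$ to $y$ and back. Put

$$\tau^*=\inf\{\tau>0:\text{a $\tau$-cycle exists}\}\in[0,\infty].$$

**Theorem 1.2.** *Let $\eta$ be regular, or let $\eta(t)=t$. Put $c=2$ if $\eta\equiv1$ or $\eta(t)=t$, and $c=8$ otherwise.*

(a) *Every $\alpha\in(0,\tau^*/c)$ is universal, and no $\alpha>\tau^*$ is universal. In particular, a universal stepsize exists if and only if $\tau^*>0$.*

(b) *For regular $\eta$, we have $\tau^*>0$ if and only if there is $\kappa>0$ such that*

$$\eta(\min\{\|u\|,\|v\|\})\,\langle u-v,x-y\rangle\ge\kappa\big(\|u\|\|v\|-\langle u,v\rangle\big)\tag{1.4}$$

*for all $x,y\in H$, $u\in\partial\varphi(x)$ and $v\in\partial\varphi(y)$.*

(c) *For $\eta(t)=t$, we have $\tau^*>0$ if and only if there is $r>0$ such that every sublevel set of $\varphi$ is a union of closed balls of radius $r$. For this method the constant $c=2$ cannot be lowered when $H$ is separable and infinite-dimensional.*

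We do not assume that $\partial\varphi$ is bounded on bounded sets, as is done in [1, 9]. Section 2 collects some tools. Section 3 derives (1.4) from the absence of cycles. Section 4 proves convergence under (1.4), with rate $o(1/n)$ for the values, and gives examples. Shor's method is treated in Section 5, and Section 6 concludes.

## 2. Preliminaries

We write $\hat u=u/\|u\|$ for $u\neq0$. The closed ball with center $z$ and radius $r$ is $B(z,r)$, and $N_C(x)$ is the normal cone of $C$ at $x$. Set

$$E(u,v)=\|u\|\|v\|-\langle u,v\rangle\ge0,\qquad\text{so that}\qquad\|u-v\|^2=(\|u\|-\|v\|)^2+2E(u,v).$$

For $\eta\equiv1$, inequality (1.4) is thus the Baillon–Haddad inequality $\langle u-v,x-y\rangle\ge\frac\kappa2\|u-v\|^2$ [2] with the radial term deleted. We call (1.4) *angular cocoercivity*, and let $\kappa^*\in[0,\infty]$ be the supremum of the constants $\kappa\ge 0$ for which it holds.

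**Proposition 2.1.** [3]

(i) *The function $\varphi$ is weakly lower semicontinuous, and $\partial\varphi$ is monotone with nonempty values.*

(ii) *A point $z\in C$ minimizes $\varphi$ on $C$ if and only if $-w\in N_C(z)$ for some $w\in\partial\varphi(z)$.*

(iii) *We have $y=P_Cx$ if and only if $y\in C$ and $x-y\in N_C(y)$. Consequently, if $x^+=P_C(x-p)$ and $z\in C$, then*

$$\|x^+-z\|^2\le\|x-z\|^2-\|x-x^+\|^2-2\langle p,x^+-z\rangle.\tag{2.1}$$

**Lemma 2.2.** [15] *If $\lim_n\|x_n-z\|$ exists for each $z\in S$ and all weak cluster points of $(x_n)$ lie in $S$, then $(x_n)$ converges weakly to a point of $S$.*

**Lemma 2.3.** *Let $\Lambda_n\ge0$ be nonincreasing and $\alpha_n>0$. If $\sum\alpha_n=\infty$ and $\sum\alpha_n\Lambda_n<\infty$, then $\Lambda_n\sum_{k\le n}\alpha_k\to0$.*

*Proof.* The hypotheses give $\Lambda_n\to0$. For $m<n$,
$$\Lambda_n\sum_{k\le n}\alpha_k\le\Lambda_n\sum_{k<m}\alpha_k+\sum_{k\ge m}\alpha_k\Lambda_k.$$
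Let $n\to\infty$ and then $m\to\infty$. □

## 3. Two-cycles and angular cocoercivity

**Proposition 3.1.** *No $\alpha>\tau^*$ is universal.*

*Proof.* A $\tau$-cycle is an $\alpha$-cycle for every $\alpha\ge\tau$, so an $\alpha$-cycle $(x,y)$ exists. By Proposition 2.1(iii), for $t>0$ we have $P_{[x,y]}(x-tu)=y$ if and only if $t\langle u,x-y\rangle\ge\|x-y\|^2$. Hence $x,y,x,y,\dots$ is an orbit of (1.2) on the compact set $[x,y]$. □

**Remark 3.2.** For $\eta\equiv1$ and $\alpha>\tau^*$, the function values can fail to converge to $\varphi^*$ as well. Take a $\tau$-cycle with $\tau<\alpha$ and lengthen its segment slightly at both ends. By monotonicity of $\partial\varphi$, the new endpoints form an $\alpha$-cycle for every choice of subgradients, and neither of them minimizes $\varphi$ on the new segment.

In the rest of this section $\eta$ is regular. We put $k=0$ if $\eta\equiv1$, and $k=1$ otherwise. The next lemma replaces the quadratic upper bound for smooth functions. When $k=1$ the function may be arbitrarily steep along a ray, so we minimize over balls that widen along the ray.

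**Lemma 3.3.** *Suppose there is no $\tau$-cycle. Let $v\in\partial\varphi(y)$ and $0<b\le\|v\|$, and let $e$ be a unit vector with $p:=-\langle\hat v,e\rangle>0$. Put $\mu=\tau b/\eta(b)$ and $s_0=\mu p/(1+k)$. Then there is $z\in H$ with*

$$\|z-y-s_0e\|\le\frac{ks_0^2}{\mu},\qquad\varphi(z)\le\varphi(y)+\frac{bs_0^2}{2\mu}.$$

*Proof.* Define
$$F(s)=\min\{\varphi(z):z\in B(y+se,ks^2/\mu)\}.$$
The minimum of $\varphi$ over $B(y+se,\lambda)$ is attained, and is a finite convex function of $(s,\lambda)\in\mathbb R\times[0,\infty)$. Hence $F$ is locally Lipschitz on $(0,\infty)$. Also $F(0+)=\varphi(y)$ by continuity. It suffices to prove that $F'(s)\le bs/\mu$ at every $s\in(0,s_0)$ where $F$ is differentiable.

Fix such an $s$, put $\lambda=ks^2/\mu$, and let $z$ attain $F(s)$. By Proposition 2.1(ii) there is $w\in\partial\varphi(z)$ such that either $w=0$ or $z=y+se-\lambda\hat w$. The subgradient inequality at $z$ gives
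$$F(s')\ge F(s)+(s'-s)\langle w,e\rangle-\frac{k(s'^2-s^2)}{\mu}\|w\|\qquad(s'>0).$$
Therefore

$$sF'(s)=\langle w,se\rangle-2\lambda\|w\|=\langle w,z-y\rangle-\lambda\|w\|.\tag{3.1}$$

If $\langle w,z-y\rangle\le0$, we are done. Otherwise $w\ne0$, $z\ne y$, and
$$s^2=\|z-y+\lambda\hat w\|^2\ge\|z-y\|^2.$$
Since $s\le s_0$, we also have $\langle\hat v,y-z\rangle\ge sp-\lambda\ge s^2/\mu$. As $t/\eta(t)$ is nondecreasing,
$$\frac{\tau\langle v,y-z\rangle}{\eta(\|v\|)}\ge\mu\langle\hat v,y-z\rangle\ge\|z-y\|^2.$$
This is one of the two inequalities (1.3) for the pair $(z,y)$, so the other one fails. Hence
$$\langle w,z-y\rangle<\frac{\eta(\|w\|)s^2}{\tau}=\frac{\eta(\|w\|)}{\eta(b)}\cdot\frac{bs^2}{\mu}.$$

If $\eta\equiv1$, this and (3.1) finish the proof. Otherwise, regularity gives $\eta(\|w\|)/\eta(b)\le\max\{1,\|w\|/b\}$, and (3.1) yields
$$sF'(s)\le\big(\max\{b,\|w\|\}-\|w\|\big)\frac{s^2}{\mu}\le\frac{bs^2}\mu.\qquad\square$$

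As in the usual proof of the Baillon–Haddad theorem [3], we now compare an upper bound near one point with the affine minorant at the other.

**Theorem 3.4.** *If $\eta$ is regular, then $\kappa^*\ge\tau^*/8$. If $\eta\equiv1$, then $\kappa^*\ge\tau^*/2$.*

*Proof.* Let $0<\tau<\tau^*$, $u\in\partial\varphi(x)$ and $v\in\partial\varphi(y)$. By monotonicity we may assume $E(u,v)>0$. Put
$$b=\min\{\|u\|,\|v\|\},\qquad p=\tfrac12\|\hat u-\hat v\|,\qquad e=\frac{\hat u-\hat v}{2p}.$$
Then $\langle\hat u,e\rangle=p=-\langle\hat v,e\rangle$ and $E(u,v)=2p^2\|u\|\|v\|$.

The point $z$ of Lemma 3.3 satisfies $\langle\hat u,z-y\rangle\ge s_0p-ks_0^2/\mu=s_0^2/\mu$. Inserting this in $\varphi(z)\ge\varphi(x)+\langle u,z-x\rangle$, we get
$$\varphi(y)-\varphi(x)+\langle u,x-y\rangle\ge\Big(\|u\|-\frac b2\Big)\frac{s_0^2}{\mu}.$$
Applying the lemma to $(x,u,-e)$, with the same $b$, gives likewise
$$\varphi(x)-\varphi(y)+\langle v,y-x\rangle\ge\Big(\|v\|-\frac b2\Big)\frac{s_0^2}{\mu}.$$
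Adding the two inequalities, we obtain
$$\langle u-v,x-y\rangle\ge\max\{\|u\|,\|v\|\}\frac{\mu p^2}{(1+k)^2}=\frac{\tau E(u,v)}{2(1+k)^2\eta(b)}.$$
Now let $\tau\uparrow\tau^*$. □

## 4. Weak convergence with constant stepsizes

Let $\eta$ be regular. Assume that (1.4) holds with some $\kappa>0$ and that $0<\alpha_n\le\alpha<\kappa$. We may suppose that the method never stops. Put
$$\delta=1-\frac\alpha\kappa,\qquad t_n=\frac{\alpha_n}{\eta(\|u_n\|)},\qquad a_n=\frac{x_n-x_{n+1}}{t_n},$$
$$M_n=\langle u_n,a_n\rangle,\qquad Q_n=\langle u_n-u_{n+1},a_n\rangle,\qquad g_n=\min_{\nu\in N_C(x_n)}\|u_n+\nu\|.$$
Note that $Q_n\ge0$ by monotonicity.

For unconstrained problems with generalized smoothness, the gradient norm is known to decrease along the iteration [10, 13]. We prove the analogue for $g_n$. Inequality (1.4) gives no control on the change in length of the subgradient. We compensate by rescaling the normal vector by the same factor.

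**Lemma 4.1.** *For all $n$,*
$$g_{n+1}^2\le M_n\le g_n^2\qquad\text{and}\qquad Q_n\le\frac8\delta\,(g_n^2-g_{n+1}^2).$$

*Proof.* Drop the index $n$ from $u_n,a_n,M_n,Q_n$. Write $v=u_{n+1}$ and $\rho=\|v\|/\|u\|$.

The vector $\nu=a-u$ belongs to $N_C(x_{n+1})$. Since $x_n\in C$, we have $\langle\nu,a\rangle\le0$, that is, $\|a\|^2\le M$. Every $\nu'\in N_C(x_n)$ satisfies $\langle\nu',a\rangle\ge0$, so $M\le g_n\|a\|$. Hence

$$\|a\|^2\le M\le g_n^2.\tag{4.1}$$

Since $\eta$ is nondecreasing, (1.4) for the pair $x_n,x_{n+1}$ gives $\alpha_nQ\ge\kappa E(u,v)$. Thus $E(u,v)\le(1-\delta)Q$. We have
$$\|v-\rho u\|^2=2\rho E(u,v),\qquad\langle a,v-\rho u\rangle=(1-\rho)M-Q.$$
Because $\rho\nu\in N_C(x_{n+1})$, it follows that

$$\begin{aligned}g_{n+1}^2\le\|v+\rho\nu\|^2&=\|(v-\rho u)+\rho a\|^2\\&=2\rho\,(E(u,v)-Q)+2\rho(1-\rho)M+\rho^2\|a\|^2\\&\le\rho(2-\rho)M-2\delta\rho Q.\end{aligned}\tag{4.2}$$

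As $\rho(2-\rho)\le1$, the first assertion follows.

If $\rho\ge\frac12$, then (4.2) gives $\delta Q\le g_n^2-g_{n+1}^2$. If $\rho<\frac12$, it gives $g_{n+1}^2\le\|v+\rho\nu\|^2\le\frac34g_n^2$. Using $\langle\nu,a\rangle\le0$ and (4.1), we then get
$$Q=M-\langle a,v\rangle\le M-\langle a,v+\rho\nu\rangle\le2g_n^2\le8(g_n^2-g_{n+1}^2).\qquad\square$$

**Theorem 4.2.** *Let $\eta$ be regular and $S\ne\emptyset$. Assume the following conditions:*

(i) $0<\alpha_n\le\alpha<\kappa^*$ *for all $n$;*

(ii) $\sum_{n=0}^\infty\alpha_n=\infty$.

*Then the sequence (1.2) converges weakly to a point of $S$, and*
$$\varphi(x_n)-\varphi^*=o\Big(1\Big/\sum_{k\le n}\alpha_k\Big).$$

*Proof.* Fix $\kappa\in(\alpha,\kappa^*)$. Put $T=\alpha/\eta(0)$, so that $t_n\le T$, and let
$$\beta_n=\varphi(x_n)-\varphi^*,\qquad\Lambda_n=\beta_n+\frac{8T}{\delta}g_n^2.$$
The subgradient inequality at $x_{n+1}$ gives $\beta_n-\beta_{n+1}\ge t_n(M_n-Q_n)$. By Lemma 4.1,

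$$\Lambda_{n+1}\le\Lambda_n-t_nM_n,\qquad\text{and hence}\qquad\sum t_nM_n<\infty.\tag{4.3}$$

Let $x^*\in S$. Since $\langle u_n,x_{n+1}-x^*\rangle\ge\beta_n-t_nM_n$, inequality (2.1) yields
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-2t_n\beta_n+2Tt_nM_n.$$
Therefore $\lim_n\|x_n-x^*\|$ exists and $\sum t_n\beta_n<\infty$.

Next we show that $(u_n)$ is bounded. Choose $r>0$ with $\varphi\le\varphi^*+1$ on $B(x^*,r)$. The subgradient inequality at $x_n$, evaluated at $x^*+r\hat u_n$, gives
$$r\|u_n\|\le1+\langle u_n,x_n-x^*\rangle\le1+g_n\|x_n-x^*\|.$$
The last step uses $\langle\nu,x_n-x^*\rangle\ge0$ for $\nu\in N_C(x_n)$. The right side is bounded, since $g_n\le g_0$.

Thus $t_n/\alpha_n$ is bounded away from zero. Consequently $\sum\alpha_n\beta_n<\infty$ and
$$\sum\alpha_ng_n^2\le\sum\alpha_nM_n+\alpha\sum(g_n^2-g_{n+1}^2)<\infty.$$
So $\sum\alpha_n\Lambda_n<\infty$, and (4.3) and Lemma 2.3 give the stated rate. In particular $\beta_n\to0$, so every weak cluster point of $(x_n)$ belongs to $S$. Lemma 2.2 completes the proof. □

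Proposition 3.1 and Theorems 3.4 and 4.2 give

$$\tau^*/c\le\kappa^*\le\tau^*.\tag{4.4}$$

They prove Theorem 1.2(a) for regular $\eta$, and Theorem 1.2(b).

**Remark 4.3.** Taking $x=y$ in (1.4) shows that, if a universal stepsize exists, each set $\partial\varphi(x)$ lies on a half-line issuing from the origin. Thus the length of the subgradient may jump, but its direction may not. This excludes every norm, and in particular Example 1.

**Example 2.** Let $\eta\equiv1$ and $\varphi=h\circ\psi$. Here $\psi$ is convex with $L$-Lipschitz gradient, and $h:\mathbb R\to\mathbb R$ is convex, nondecreasing and $1$-Lipschitz. Subgradients have the form $u=a\nabla\psi(x)$ and $v=b\nabla\psi(y)$, where $a,b\in[0,1]$ and $(a-b)(\psi(x)-\psi(y))\ge0$. By [3, Theorem 18.15],
$$\langle\nabla\psi(x),x-y\rangle\ge\psi(x)-\psi(y)+\frac1{2L}\|\nabla\psi(x)-\nabla\psi(y)\|^2.$$
Combining this with the symmetric inequality, and using $a+b\ge2ab$, we get
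$$\langle u-v,x-y\rangle\ge\frac{a+b}{L}E(\nabla\psi(x),\nabla\psi(y))\ge\frac2LE(u,v).$$
So $\kappa^*\ge2/L$, and Theorem 4.2 contains Theorem 1.1 with its full range of stepsizes. It also applies, for every $\alpha<1$, to the strongly convex, nondifferentiable function $\max\{\frac12\|x\|^2,\|x\|^2-\frac12\}$.

**Example 3.** Let $\eta(t)=L_0+L_1t$ with $L_0,L_1>0$. Suppose that $\varphi$ is $(L_0,L_1)$-smooth in the form [6, 10]
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\eta(\|\nabla\varphi(y)\|)\,e^{L_1\|x-y\|}\|x-y\|.$$
A $\tau$-cycle satisfies $L_1\|x-y\|\le\tau$, and adding the inequalities (1.3) gives $\tau e^\tau\ge2$. Hence $\tau^*>4/5$, and every $\alpha\le1/10$ is universal.

**Example 4.** Let $\eta(t)=\max\{1,t\}$ and $\varphi(x)=h(\|x\|)$. Here $h$ is convex and nondecreasing, and $h'_+(s)\le Ls$ on $[0,1]$ for some $L\ge1$. A clipped subgradient at $x$ equals $\theta x$ with $0\le\theta\le L$. So a $\tau$-cycle satisfies
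$$\tau L\langle x,x-y\rangle\ge\|x-y\|^2,\qquad\tau L\langle y,y-x\rangle\ge\|x-y\|^2.$$
Adding these gives $\tau^*\ge2/L$. The function $h$ may have kinks and arbitrarily fast growth.

**Example 5.** For $\eta\equiv1$, both bounds in (4.4) are attained on $\mathbb R$. The function $x^2/2$ has $\kappa^*=\tau^*=2$. Now let $\varphi(x)=x^2/2$ for $x\le0$ and $\varphi(x)=x$ for $x\ge0$. A $\tau$-cycle must consist of points $y=-s<0\le x$ with $\tau s\ge x+s$, so $\tau\ge1$. The choice $x=0$, $u=1$, $s\le1$ gives a $1$-cycle, so $\tau^*=1$. The same pairs give $\kappa^*\le(1+s)/2$, whence $\kappa^*=\frac12$.

## 5. Shor's normalized method

In this section $\eta(t)=t$, so the method reads

$$x_{n+1}=P_C(x_n-\alpha\hat u_n).\tag{5.1}$$

We call $\varphi$ *$r$-round* if every sublevel set of $\varphi$ is a union of closed balls of radius $r$. Equivalently, every $x$ lies in a ball $B(q,r)$ on which $\varphi\le\varphi(x)$. This property passes to smaller radii. Let $R$ be the supremum of such radii, with $R=0$ if there is none. The next result is in the spirit of Blaschke's rolling theorem [5].

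**Proposition 5.1.** $\tau^*=2R$.

*Proof.* Let $\varphi$ be $r$-round, and suppose that $(x,y)$ is a $\tau$-cycle with $\tau<2r$. We may assume $\varphi(x)\le\varphi(y)$. Take a ball $B(q,r)\ni x$ on which $\varphi\le\varphi(x)$. It lies in the half-space $\{z:\langle u,z-x\rangle\le0\}$, so $q=x-r\hat u$. By (1.3),
$$\|y-q\|^2=r^2+\|x-y\|^2-2r\langle\hat u,x-y\rangle<r^2.$$
Thus $\varphi\le\varphi(y)$ near $y$, which forces $v=0$. This contradiction proves $\tau^*\ge2R$.

Conversely, suppose there is no $\tau$-cycle, and put $r=\tau/2$. We may assume that $\varphi$ is not constant. Fix $x\in H$, $\varepsilon>0$ and $\lambda\in(0,1)$. Let
$$K=\{z:\varphi(z)\le\varphi(x)+\varepsilon\}\neq H,\qquad d(z)=\operatorname{dist}(z,H\setminus K).$$
The function $d$ is $1$-Lipschitz and concave on $K$, and $d(x)>0$. The function $\min\{d(z),r\}-\lambda\|z-x\|$ is continuous and concave on $K$ and tends to $-\infty$ at infinity. So it has a maximizer $q\in K$. Comparison with $z=x$ gives $\rho:=d(q)>0$ and $\|q-x\|\le r/\lambda$.

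We claim that $\rho\ge r$. Suppose not, and let $h>0$ be small. For $z\in\operatorname{int}K$, choose a boundary point $y$ of $K$ with $\|y-z\|\le d(z)+h^2$. Let $w$ be a normalized subgradient at $y$, which exists because $\varphi(y)>\varphi(x)$. Since $w$ is an outer normal of $K$ at $y$,

$$d(z')\le\langle w,y-z'\rangle\qquad(z'\in K).\tag{5.2}$$

Taking $z'=z$ yields $\|y-z-d(z)w\|^2\le(d(z)+h^2)^2-d(z)^2$.

Make this choice first for $z=q$, obtaining $(y_1,w_1)$, and then for $z=q_1:=q-hw_1$, obtaining $(y_2,w_2)$. Then

$$y_1-y_2=\rho(w_1-w_2)+O(h).\tag{5.3}$$

For small $h$ we have $d(q_1)<r$, so the maximality of $q$ gives $d(q_1)\le\rho+\lambda h$. By (5.2),
$$\rho\le\langle w_2,y_2-q\rangle\le\rho+\lambda h+h^2-h\langle w_1,w_2\rangle.$$
Hence $\omega:=1-\langle w_1,w_2\rangle\ge1-\lambda-h$ stays bounded away from zero as $h\to0$. By (5.3), both $\tau\langle w_1,y_1-y_2\rangle$ and $\tau\langle w_2,y_2-y_1\rangle$ equal $\tau\rho\omega+O(h)$, whereas $\|y_1-y_2\|^2=2\rho^2\omega+O(h)$. Since $\tau>2\rho$, the pair $(y_1,y_2)$ is a $\tau$-cycle for small $h$. This contradiction proves the claim.

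Thus $B(q,r)\subset K$. Let $\varepsilon\to0$ and $\lambda\to1$ along sequences, and take a weak cluster point $\bar q$ of the centers. By weak lower semicontinuity, $\|\bar q-x\|\le r$ and $\varphi\le\varphi(x)$ on $B(\bar q,r)$. So $\varphi$ is $r$-round, and $2R\ge\tau^*$. □

**Theorem 5.2.** *Every $\alpha\in(0,R)$ is universal for (5.1).*

*Proof.* Choose $r\in(\alpha,R)$, and suppose that the method never stops. Let $x^*\in S$, and take a ball $B(q,r)\ni x^*$ on which $\varphi\le\varphi^*$. Put
$$\bar x=P_Cq,\qquad w=\frac{\bar x-q}{r},\qquad b_n=\langle\hat u_n,x_n-\bar x\rangle.$$
Then $\|w\|\le1$. Since $\varphi(q+r\hat u_n)\le\varphi^*\le\varphi(x_n)$, we have $\langle\hat u_n,x_n-q\rangle\ge r$. Therefore

$$b_n\ge r(1-\langle\hat u_n,w\rangle)=\frac r2\big(\|\hat u_n-w\|^2+1-\|w\|^2\big).\tag{5.4}$$

Let $V_n=\|x_n-\bar x+\alpha w\|^2$ and $\Delta_n=x_n-x_{n+1}$. From (2.1) and (5.4) we obtain
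$$\begin{aligned}V_{n+1}&\le V_n-\|\Delta_n\|^2+2\alpha\langle\hat u_n-w,\Delta_n\rangle-2\alpha b_n\\&\le V_n+\alpha^2\|\hat u_n-w\|^2-2\alpha b_n\\&\le V_n-2\alpha(1-\alpha/r)\,b_n.\end{aligned}$$
Hence $(V_n)$ converges and $b_n\to0$. By (5.4), $\hat u_n\to w$ and $\|w\|=1$. Thus $\|\bar x-q\|=r\ge\|x^*-q\|$, which forces $\bar x=x^*$.

Since $(x_n)$ is bounded,
$$\langle w,x_n-x^*\rangle=b_n+\langle w-\hat u_n,x_n-x^*\rangle\to0.$$
So the convergence of $(V_n)$ implies that of $\|x_n-x^*\|$. Finally, $\langle u_n,x^*+b_n\hat u_n-x_n\rangle=0$, and therefore
$$\varphi^*\le\varphi(x_n)\le\varphi(x^*+b_n\hat u_n)\to\varphi^*.$$
All weak cluster points thus lie in $S$, and Lemma 2.2 applies. □

The gap between $R$ and $2R$ cannot be removed: in infinite dimensions the iterates can escape at stepsizes for which there is no two-cycle.

**Theorem 5.3.** *Let $H=\ell^2\times\mathbb R$, $C=\ell^2\times\{0\}$ and $\alpha>1$. There is a Lipschitz, convex, $1$-round function $\varphi$ with $0\in S$ for which (5.1) has an unbounded orbit.*

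*Proof.* We first construct the orbit. Choose $a\in(0,1)$ with $\frac a{1+a}>\frac1{2\alpha}$. With $(e_j)$ the standard basis of $\ell^2$, put
$$\sigma_n=n^{-a},\qquad\xi_n=n^{-a}\sum_{j=1}^nj^{a/2}e_j,\qquad d_n=\xi_n-\xi_{n+1}.$$
Then $\|\xi_n\|^2\sim n^{1-a}/(1+a)\to\infty$, and
$$d_n=\theta_n\xi_n-\sqrt{\sigma_{n+1}}\,e_{n+1},\qquad\theta_n=1-\Big(\frac n{n+1}\Big)^a\sim\frac an.$$

Below, $o(1)$ refers to $n\to\infty$ and is uniform in $m>n$. The last formula gives
$$\|d_n\|^2=(1+o(1))\sigma_n,\qquad\langle d_n,\xi_n\rangle=\Big(\frac a{1+a}+o(1)\Big)\sigma_n.$$
For $m>n$, the projection of $\xi_m$ onto the span of $e_1,\dots,e_{n+1}$ is $(\sigma_m/\sigma_{n+1})\xi_{n+1}$. Since $\langle d_n,\xi_{n+1}\rangle=\langle d_n,\xi_n\rangle-\|d_n\|^2$, we get
$$\langle d_n,\xi_m\rangle=-\Big(\frac1{1+a}+o(1)\Big)\sigma_m,\qquad\langle d_n,d_m\rangle=\theta_m\langle d_n,\xi_m\rangle=o(1)\sigma_m.$$
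We also allow $m=\infty$, with $\xi_\infty=d_\infty=0$ and $\sigma_\infty=0$.

For large $n$, including $n=\infty$, define
$$x_n=(\xi_n,0),\qquad w_n=\Big(\frac{d_n}\alpha,\sqrt{1-\frac{\|d_n\|^2}{\alpha^2}}\Big),\qquad q_n=x_n-w_n.$$
The $w_n$ are unit vectors, and $1-\langle w_n,w_m\rangle=(1+o(1))(\sigma_n+\sigma_m)/(2\alpha^2)$. Hence
$$\begin{aligned}\langle w_n,q_n-q_m\rangle&=\frac1\alpha\langle d_n,\xi_n-\xi_m\rangle-(1-\langle w_n,w_m\rangle)\\&\ge\frac1\alpha\Big(\frac a{1+a}-\frac1{2\alpha}+o(1)\Big)(\sigma_n+\sigma_m).\end{aligned}$$
So there are $n_0$ and numbers $\delta_n>0$ with

$$\langle w_n,q_n-q_m\rangle\ge\delta_n\qquad(n_0\le n<m\le\infty).\tag{5.5}$$

Next we construct the function. Choose $\lambda_m\in(0,1]$ inductively so that
$$\lambda_m(\|q_n-q_m\|+\delta_m)\le\lambda_n\delta_n\qquad(n_0\le n<m<\infty).$$
Define
$$\psi(z)=\sup_{n\ge n_0}\lambda_n\max\{\langle w_n,z-q_n\rangle+\delta_n,\,0\},\qquad\varphi(x)=\min_{z\in B(x,1)}\psi(z).$$
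By (5.5), $\psi(q_\infty)=0$. Thus $\psi$ and $\varphi$ are finite, nonnegative, convex and $1$-Lipschitz. Each sublevel set of $\varphi$ is the sum of a sublevel set of $\psi$ and $B(0,1)$, so $\varphi$ is $1$-round. Since $\|q_\infty\|=1$, we have $\varphi(0)=0$ and $0\in S$.

At $z=q_n$, the terms of index less than $n$ vanish by (5.5), and those of greater index are at most $\lambda_n\delta_n$. Therefore $\varphi(x_n)\le\psi(q_n)=\lambda_n\delta_n$. On the other hand, the $n$th term shows that
$$\varphi(x)\ge\lambda_n\big(\langle w_n,x-q_n\rangle-1+\delta_n\big)=\lambda_n\delta_n+\lambda_n\langle w_n,x-x_n\rangle\qquad(x\in H).$$
Hence $\lambda_nw_n\in\partial\varphi(x_n)$. Since $P_C(x_n-\alpha w_n)=x_{n+1}$, the unbounded sequence $(x_n)_{n\ge n_0}$ is an orbit of (5.1). □

Propositions 3.1 and 5.1 and Theorem 5.2 give Theorem 1.2(a) for $\eta(t)=t$, and the equivalence in (c). Given $0<c'<2$, apply Theorem 5.3 with $1<\alpha<2/c'$. The resulting function has $\tau^*\ge2$, so $\alpha<\tau^*/c'$, and yet $\alpha$ is not universal. This completes the proof of Theorem 1.2.

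## 6. Conclusions

For the plain, clipped and normalized projected subgradient methods with exact subgradients, we have determined the continuous convex functions that admit a constant stepsize giving weak convergence on all constraint sets with a solution. If none exists, the oscillation of Example 1 occurs on some segment for every stepsize. Otherwise, segments determine the admissible stepsizes up to an absolute factor. Norm convergence cannot be expected, since it already fails for smooth functions [19].

For Shor's method the factor is exactly $2$ in infinite dimensions. For regular normalizations we have not found the best factor. Example 5 shows that the bound $\kappa^*\ge\tau^*/2$ is sharp for the plain method, but we do not know whether every $\alpha<\tau^*$ is universal for it.
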